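# Motion Planning for Serial Manipulators in Polynomial Time at Fixed Relative Clearance and Joint Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel control reduces kinodynamic planning for a fully actuated robot with unknown dynamics to geometric planning with clearance. The known worst-case guarantees for the geometric step are exponential in the number $n$ of joints. We make this dependence polynomial for serial arms with revolute and prismatic joints.

Let $\Lambda=L/\epsilon$ be the ratio of the total arm length to a tolerance. Suppose that revolute joints with stops have bounded ranges, and consider motions that avoid all stops by a fixed fraction of the range. In time $(n\Lambda)^{O(\Lambda^{4/3})}$ we build a roadmap that follows every such motion. For any obstacles, it contains a path whose clearance is at most $2\epsilon$ below the best clearance of these motions. If no revolute joint has stops, its size is bounded independently of $n$.

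For $n\ge\Lambda^2$, the exponent $\Lambda^{4/3}$ is optimal for such roadmaps. When the revolute axes are parallel, the exponent becomes $O(\Lambda)$, which is optimal for every planner that outputs a polygonal path. Time is counted in real operations and distance queries. Self-collisions and input bounds are not modelled.

## I. Introduction

Planning the motion of a robot with many joints is a basic problem in robotics. It is difficult because the dynamics are seldom known and because the configuration space has high dimension. The KDF framework of Verginis, Dimarogonas and Kavraki [1] settles the first difficulty for fully actuated robots. A geometric planner finds a path with some clearance, and a funnel controller [2], [3] keeps the robot within that clearance without a model. The approach has been developed further for manipulators in [4]. The geometric planner, however, still searches an $n$-dimensional space.

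In this paper we show that the clearance needed by the controller also removes the exponential dependence on $n$. For a serial arm, the exponent of the running time is governed by the ratio of length to clearance.

Exact planning for articulated robots is PSPACE-hard [5], even for planar arms [6], and the general roadmap algorithm is exponential in $n$ [7]. Probabilistic roadmaps [8] have guarantees in terms of the volume of a clearance ball [9] or of expansiveness parameters [10], and both can be exponentially small. Tsao, Solovey and Pavone [11] show that a sample set that is complete for arbitrary free spaces with a small fixed clearance must be exponentially large. Lattice samples improve the upper bounds, which remain exponential [12]. Resolution-exact planners for planar link robots appear in [13]. The survey [14] names the effect of clearance on complexity as a direction for research.

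Other work uses the structure of a chain. Hayashi and Kuipers [15] pursue the goal closest to ours with a heuristic that replaces the arm by a continuous curve. Backbone curves play a similar role in [16], and [17] decomposes planar arms one joint at a time. We know of no earlier complete planner for general serial arms that is polynomial in $n$ at fixed relative clearance.

An arm of length $L$ has a bounded number of distinguishable shapes at resolution $\epsilon$. This observation does not give a planner, because two configurations with the same shape may be connected only through a large motion. We identify enough additional information to decide when a small motion connects them. The results are the following.

1. We construct a roadmap, independent of the obstacles, that follows every motion keeping a given margin from the joint stops. For fixed $\Lambda$, fixed margin and bounded joint ranges, the construction takes polynomial time (Theorem 1).
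2. Combined with the controller of [1], the roadmap solves the kinodynamic problem with nearly maximal clearance, for fully actuated unknown dynamics and unconstrained inputs (Theorem 2).
3. For $n\ge\Lambda^2$, the exponent $\Lambda^{4/3}$ is necessary for such roadmaps (Theorem 3). For parallel axes, the exponent $\Lambda$ is necessary even to write down a polygonal solution (Theorem 4). Neither bound uses a complexity assumption.

The construction uses several known tools: a displacement metric [18], the product-of-exponentials formula [19], trimming of dynamic programs [20], second-order motions in the kernel of a Jacobian [21], and Browder's fixed-point theorem [22].

## II. Problem Formulation

Consider a serial arm with configuration $q=(q_1,\dots,q_n)$. Frame $j$ has pose
$$F_j(q)=H_1(q_1)\cdots H_j(q_j)\in SE(3),$$
with origin $o_j(q)$ and orientation $R_j(q)$. Here $H_j(q_j)=M_j(q_j)\bar H_j$, where $\bar H_j\in SE(3)$ is fixed and $M_j(q_j)$ is the rotation about, or the translation along, the third axis $e_3$ by $q_j$.

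A *free* joint is revolute and ranges over the circle. Every other joint ranges over a compact interval $I_j$ of positive length. We write $\mathbb T$ for the configuration space and $\Theta$ for the sum of $|I_j|$ over the revolute joints that are not free. The set $\mathbb T_\sigma$ consists of the configurations in which each non-free joint is at least $\sigma|I_j|$ away from its stops. An arm is *parallel-axis* if all its revolute axes are parallel, as in planar and SCARA arms.

Link $j$ is a compact skeleton fixed in frame $j$, thickened by a ball of any radius. Let $\ell_j\ge0$ bound both the norms of the skeleton's points and the norm of the translation part of $H_j(q_j)$ over the joint range. The *length* of the arm is $L=\sum_j\ell_j$. Define
$$\Delta_j(q,q')=|o_j(q)-o_j(q')|+\ell_j\|R_j(q)-R_j(q')\|,\qquad D=\max_j\Delta_j .$$
No skeleton point moves by more than $D$.

Let $\mathcal O\subset\mathbb R^3$ be a nonempty closed obstacle set. The *clearance* $\mathrm{cl}(q)$ is the distance from the arm to $\mathcal O$. It is 1-Lipschitz in the pseudometric $D$. As in [1], only collisions with $\mathcal O$ are considered. An evaluation of $\mathrm{cl}$, an arithmetic operation on reals and an evaluation of an elementary function each cost one unit of time.

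With $x_1=q$ and $x_{\nu+1}=u\in\mathbb R^n$, the dynamics have order $\nu\ge2$ and the form
$$\dot x_i=f_i(x_1,\dots,x_i,t)+g_i(x_1,\dots,x_i,t)\,x_{i+1},\qquad i=1,\dots,\nu. \tag{1}$$

**Assumption 1.** The state is measured. The unknown maps $f_i,g_i$ are continuously differentiable in the state and piecewise continuous in time. They and their state derivatives are bounded on bounded sets of states, uniformly in time. Moreover, $g_i+g_i^\top\succeq\underline\lambda I$ for some $\underline\lambda>0$.

**Problem 1.** Let $\sigma\in(0,\frac14]$, $\epsilon\in(0,L/2]$ and $q_{\rm s},q_{\rm g}\in\mathbb T_\sigma$. Let $\delta^*$ be the supremum, over paths in $\mathbb T_\sigma$ from $q_{\rm s}$ to $q_{\rm g}$, of the least clearance along the path. Either certify that $\delta^*\le3\epsilon$, or steer (1) without collisions from $q_{\rm s}$ to a prescribed neighborhood of $q_{\rm g}$.

We solve this problem with the following object. A path is *polygonal* if it is piecewise linear in the joint coordinates.

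**Definition 1.** An $(\epsilon,\sigma)$-*roadmap* is a finite graph with vertices in $\mathbb T_\sigma$, together with a map $v$ from $\mathbb T_\sigma$ to the vertices, such that:

- **(R1)** Each edge is a polygonal path in $\mathbb T_{\sigma/2}$ of $D$-diameter at most $\epsilon$.
- **(R2)** Each $q\in\mathbb T_\sigma$ is joined to $v(q)$ by a path of the same kind.
- **(R3)** For every path $\boldsymbol q:[0,1]\to\mathbb T_\sigma$ there are $0=s_0<\dots<s_J=1$ such that consecutive vertices $v(\boldsymbol q(s_i))$ are equal or adjacent.

## III. Main Results

We first cut the arm into pieces, whose number is bounded independently of $n$. We then sample each piece in a seven-dimensional space and connect nearby samples one piece at a time. Finally, we pass the resulting path to the funnel controller. All constants in $O(\cdot)$ are absolute.

### A. Decomposition of the Arm

In Sections III-A and III-B and in the appendices, we scale to $L=1$ and halve all revolute coordinates. A free joint then ranges over $\mathbb R/\pi\mathbb Z$. We identify $\mathbb R^3$ with the imaginary quaternions. For a unit vector $\omega$, the quaternion $e^{t\omega}=\cos t+\omega\sin t\in S^3$ represents the rotation by $2t$ about $\omega$.

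Fix a quaternion $c_j$ for the rotation part of $\bar H_j$. Put $u_j=e^{q_je_3}c_j$ for a revolute joint and $u_j=c_j$ for a prismatic one. Once real representatives of the free coordinates are chosen, $U_j=u_1\cdots u_j$ represents $R_j$. Let $\omega_j(q)$ be the direction of axis $j$ in the base frame, with $\omega_j=0$ for prismatic joints. The product-of-exponentials formula reads
$$U_j(q+t)=e^{t_1\omega_1(q)}\cdots e^{t_j\omega_j(q)}\,U_j(q). \tag{2}$$
Multiplication by a unit quaternion is an isometry, and $\|R_j-R_j'\|\le2|U_j-U_j'|$. Moving one joint at a time shows that $D(q,q')\le4\|q-q'\|_1$.

For an interval $P$ of joint indices, write $u_P=\prod_{j\in P}u_j$ and $\ell(P)=\sum_{j\in P}\ell_j$. Sums of other weights are written in the same way.

The next lemma assigns to each joint a *tilt* $b_j$. An interval with little tilt rotates almost like a single joint. An interval with much tilt can produce any prescribed loop of rotations while moving its own links only slightly.

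**Lemma 1.** There is an absolute constant $C_0\ge1$ for which the following holds, with $B=C_0/\sigma$. In time polynomial in $n$ one can compute numbers $b_j\in[0,3]$ and $\chi_j$, where $\chi_j=\pm1$ for revolute joints and $\chi_j=0$ for prismatic ones, with two properties.

**(a)** Put $\phi_P(q)=\sum_{j\in P}\chi_jq_j$. For every interval $P$ and all $q,q'\in\mathbb T$, with any representatives,
$$|u_P(q)-u_P(q')|\le|\phi_P(q)-\phi_P(q')|+2b(P).$$

**(b)** Let $q\in\mathbb T_\sigma$, and let $G$ be an interval with $b(G)\ge Bk$ for an integer $k\ge1$. In polynomial time one can compute a linear map $A:\mathbb R^{28}\to\mathbb R^n$ that moves only revolute joints of $G$. It satisfies $q+Ax\in\mathbb T_{\sigma/2}$ and $\|Ax\|_\infty\le1$ for all $x\in[-1,1]^{28}$.

Moreover, let $\gamma:[0,1]\to S^3\setminus\{-1\}$ be continuous, with $\gamma(0)=\gamma(1)=1$ and $|\gamma-1|\le\beta$. Then there is a connected set $\mathcal C\subset[0,1]\times[-1,1]^{28}$, containing $(0,0)$ and $(1,0)$, such that every $(s,x)\in\mathcal C$ satisfies
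$$U_{\max G}(q+Ax)=\gamma(s)\,U_{\max G}(q),$$
$$\Delta_j(q,q+Ax)=O\big(\ell(G)\,(\beta+k^{-3/2}\sqrt\beta)\big)\quad\text{for all }j\in G. \tag{3}$$

For a parallel-axis arm one may take all $b_j=0$.

*Proof.* See Appendix A. ∎

Fix $\eta\in(0,\frac12]$ and put $k(G)=1+\lfloor(\ell(G)/\eta)^{1/3}\rfloor$. Scan the arm from its base and close a *segment* $G$ as soon as $b(G)\ge Bk(G)$. This gives segments $G_1,\dots,G_m$. All of them satisfy $b(G_i)\le Bk(G_i)+3$, and all except possibly the last satisfy $b(G_i)\ge Bk(G_i)$.

For an interval $P$ ending in $G_i$, let $Z(P)$ be the interval from the start of $P$ to the end of $G_{i+1}$. If $i=m$, let $Z(P)$ end at $n$.

**Lemma 2.** The joints can be partitioned into $K=O(\sigma^{-1}\eta^{-4/3})$ intervals, called *pieces*, so that each piece $P$ is a single joint or satisfies
$$\ell(P)\le\eta,\qquad \ell(Z(P))\min\{1,b(P)\}\le\eta. \tag{4}$$
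For a parallel-axis arm, $K=O(1/\eta)$.

*Proof.* A sequence of nonnegative weights with sum $S$ can be cut greedily into runs, each a single term or of weight at most $\eta$. Two consecutive runs weigh more than $\eta$, so there are at most $1+2S/\eta$ runs.

Apply this to the segments with weights $\lambda_i=\ell(G_i)+\ell(G_{i+1})$, where $G_{m+1}=\emptyset$. These weights sum to at most 2. Each run of weight at most $\eta$ becomes a piece. It has $\ell(Z(P))\le\eta$, which gives (4).

Every other run is one segment $G_i$ with $\lambda_i>\eta$. Cut its joints into runs with the weights $\ell_j+\lambda_ib_j$. Since $\ell(Z(P))\le\lambda_i$, each run is a single joint or satisfies (4). The total weight is at most $\lambda_i(4+Bk(G_i))$, so $G_i$ yields $O(B(\lambda_i/\eta)^{4/3})$ pieces. Summing and using $\sum_i\lambda_i^{4/3}\le2^{4/3}$ proves the bound.

If $b=0$, there is one segment, and there are at most $1+2/\eta$ pieces. ∎

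### B. Sampling and Local Planner

Let $p_P$ be the translation part of $\prod_{j\in P}H_j$. The *signature* of a piece is
$$\Sigma_P(q)=\big(u_P(q),\,p_P(q),\,\phi_P(q)\big)\in S^3\times\mathbb R^3\times\mathbb R .$$
Its last entry records the winding of the piece, which the shape of the arm need not reveal. We measure the distance between signatures by the sum of the three Euclidean distances.

Let $d_P(q,q')$ be the least such distance over all representatives of the free coordinates. Changing representatives applies a power of the isometry $(u,p,\phi)\mapsto(-u,p,\phi+\pi)$, so $d_P$ is a pseudometric. Put
$$d=\max_Pd_P,\qquad \mu=\eta/K .$$

**Lemma 3.** For each piece $P$ one can compute a set $N_P$ of $O((1+\Theta)\mu^{-7})$ settings of its joints that is $\mu$-dense, for $d_P$, in the projection of $\mathbb T_\sigma$ to $P$. The time is polynomial in $n$, $1+\Theta$ and $1/\mu$.

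*Proof.* Represent free coordinates in $[0,\pi]$. Place a grid of mesh $\mu/(16n)$ on the allowed range of each joint; prismatic ranges have length at most 2.

Process the joints of $P$ from last to first. At each step, combine the stored settings with all grid values of the new joint. Retain a maximal subset whose signatures are $\mu/(4n)$-separated.

Prepending a fixed joint value acts isometrically on signatures. Rounding that value to the grid changes the signature by at most $\mu/(4n)$. Each step therefore adds at most $\mu/(2n)$ to the covering radius, and the final list is $\mu/2$-dense. All lists have polynomial size, by packing in dimension seven.

Finally, retain a maximal subset that is $\mu/2$-separated for $d_P$. We have $|p_P|\le1$, and $\phi_P$ can be taken in an interval of length at most $\max\{\Theta,\pi\}$. Packing gives the stated size. ∎

**Lemma 4.** There is an absolute constant $C_1\ge1$ such that any $q,q'\in\mathbb T_\sigma$ with $d(q,q')\le3\mu$ are joined by a polygonal path in $\mathbb T_{\sigma/2}$ of $D$-diameter at most $C_1\eta$. The path is computable in time polynomial in $n$, $1+\Theta$ and $1/\eta$.

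*Proof.* See Appendix B. ∎

The local planner of Lemma 4 changes one piece at a time. While a piece moves, the next segment cancels the rotation that it causes. The temporary errors of different pieces therefore do not accumulate.

**Theorem 1.** Let $\Lambda=L/\epsilon$. Put $\Gamma=\sigma^{-1}\Lambda^{4/3}$ in general, and $\Gamma=\Lambda$ for a parallel-axis arm. There is an absolute constant $C$ such that every serial arm has an $(\epsilon,\sigma)$-roadmap with at most
$$M=\big((2+\Theta)\,\Gamma\big)^{C\Gamma}$$
vertices. The roadmap, and the path in (R2) for any given $q$, can be computed in time $Mn^C$.

*Proof.* Take $\eta=1/(C_1\Lambda)$. Then $K=O(\Gamma)$ and $1/\mu=O(\Gamma^2)$. The vertex set is $\prod_PN_P$. Join two vertices by the path of Lemma 4 whenever their $d$-distance is at most $3\mu$. Define $v(q)$ by choosing a nearest element of $N_P$ in every piece, so that $d(q,v(q))\le\mu$.

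Lemma 4 gives (R1) and (R2). Any path in $\mathbb T_\sigma$ can be subdivided so that consecutive points are within $d$-distance $\mu$. Their vertices are then within $3\mu$, which gives (R3).

There are $(O((1+\Theta)\mu^{-7}))^K$ vertices, and each pair requires polynomial work. Both bounds follow for large $C$. ∎

For fixed $\sigma$ and $\Theta=O(n)$, the time is $(n\Lambda)^{O(\Lambda^{4/3})}$. If all revolute joints are free, then $\Theta=0$ and $M$ does not depend on $n$. The same holds for any family of arms with bounded $\Theta$, such as finer and finer discretizations of a rod of bounded curvature.

### C. Motion Planner and Control

We return to the original units and use the following result.

**Funnel tracking** [1, Theorem 1, with constant funnels and diagonal gains]. Let Assumption 1 hold. Let $q_{\rm d}:[0,t_f]\to\mathbb T$ be smooth with $q_{\rm d}(0)=q(0)$, and let $\rho_1,\dots,\rho_n>0$. There is an explicit feedback, independent of $f_i$ and $g_i$, that keeps all signals bounded and ensures $|q_j(t)-q_{{\rm d},j}(t)|<\rho_j$ on $[0,t_f]$. For a free joint the error is the angular distance, and $\rho_j<\pi$.

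**Algorithm 1**

1. Build the roadmap of Theorem 1 and evaluate $\mathrm{cl}$ at its vertices.
2. Find a simple path in the graph from $v(q_{\rm s})$ to $v(q_{\rm g})$ that maximizes the least vertex clearance $\hat\delta$.
3. Add the two paths from (R2), obtaining a polygonal path $\boldsymbol q_{\rm p}$ from $q_{\rm s}$ to $q_{\rm g}$.
4. If $\hat\delta\le2\epsilon$, report that $\delta^*\le3\epsilon$ and stop.
5. Let $q_{\rm d}$ traverse $\boldsymbol q_{\rm p}$ smoothly in time $t_f$, with all derivatives vanishing at the corners.
6. Apply funnel tracking. Take $\rho_j\le\epsilon/(2nL)$ for revolute joints, $\rho_j\le\epsilon/n$ for prismatic joints, and also $\rho_j\le\sigma|I_j|/2$ for all non-free joints.

**Theorem 2.** Steps 1–3 take time $((2+\Theta)\Gamma)^{O(\Gamma)}n^{O(1)}$ and return a path in $\mathbb T_{\sigma/2}$ with clearance at least $\delta^*-2\epsilon$. The report in step 4 is correct.

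If no report is made, Assumption 1 holds and $q(0)=q_{\rm s}$, then the closed loop respects the joint stops and satisfies
$$\mathrm{cl}(q(t))>0,\qquad \mathrm{cl}(q(t))\ge\delta^*-3\epsilon\qquad\text{for all }t\in[0,t_f].$$
It ends within $\rho_j$ of $q_{\rm g}$ in each coordinate. Algorithm 1 therefore solves Problem 1 when the $\rho_j$ are small enough for the prescribed goal neighborhood.

*Proof.* By (R2) and (R3), a path in $\mathbb T_\sigma$ with clearance $\delta$ yields a walk whose vertices have clearance at least $\delta-\epsilon$. Hence $\hat\delta\ge\delta^*-\epsilon$, which justifies step 4. By (R1) and (R2), the path $\boldsymbol q_{\rm p}$ has clearance at least $\hat\delta-\epsilon$. Step 2 is a bottleneck path computation, polynomial in the size of the graph.

Moving a revolute joint by $h$ causes a $D$-displacement of at most $2Lh$. For a prismatic joint the bound is $h$. The radii in step 6 thus keep $q(t)$ within the stops and give $D(q(t),q_{\rm d}(t))\le\epsilon$. Consequently $\mathrm{cl}(q(t))\ge\hat\delta-2\epsilon$, which implies both inequalities. ∎

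**Remark 1 (Other constraints).** The proof uses only that $\mathrm{cl}$ is 1-Lipschitz in $D$. One may replace it by its minimum with half the distance between any chosen pairs of links. This covers self-collisions between links that can be kept a clearance apart. It does not cover contacts between neighboring links at scales below $\epsilon$.

**Remark 2 (Scope).** The constants are large, and a plain grid is smaller when $n$ is small compared with $\Gamma$. The theorems describe how the cost grows with the number of joints. We make no claim about speed on a six-joint arm.

## IV. Lower Bounds

We give two families of arms which show that the exponents in Theorem 1 are necessary. Angles in this section are ordinary angles.

### A. Roadmap Size for Spatial Arms

**Theorem 3.** There are absolute constants $c,\Lambda_0>0$ with the following property. For all $\Lambda\ge\Lambda_0$ and $n\ge\Lambda^2$, some arm with $n$ revolute joints of range $[-\pi,\pi]$ has no $(L/\Lambda,\frac14)$-roadmap with fewer than $n^{c\Lambda^{4/3}}$ vertices.

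*Proof.* Put $m=\lceil\Lambda^{1/3}\rceil$ and $k=\lfloor c_1\Lambda\rfloor$, where $c_1>0$ is chosen below. Let $N$ be the largest multiple of 4 with $Nm(k+1)\le n$. Define $a_h=(\cos(h/k),\sin(h/k),0)$ for $0\le h\le k$.

The arm consists of $m$ clusters, each made of $k+1$ stacks of $N$ coaxial joints. At $q=0$, stack $h$ has direction $a_h$. The last link of each of the first $m-1$ clusters has $\ell_j=1/m$. The last link of cluster $m$ has $\ell_j=1$. All other links have length zero, including any joints added at the tip to reach the number $n$. Thus $L\le2$.

Let $\theta_{ih}$ be the sum of the angles in stack $h$ of cluster $i$. Within $\mathbb T_{1/4}$, this sum can equal more than $N/2$ multiples of $2\pi$. Choose one configuration for each assignment of such multiples to the stacks with $0<h<k$, keeping the other joints at zero. This gives at least $(N/2)^{m(k-1)}$ configurations. We show that no two have the same vertex.

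Suppose two of them do. By (R2) they are joined by a path of $D$-diameter at most $4/\Lambda$. Along this path put
$$V_i=\mathrm{Rot}(a_0,\theta_{i0})\cdots\mathrm{Rot}(a_k,\theta_{ik}),\qquad X_i=V_1\cdots V_i,\qquad X_0=I .$$
The matrix $X_i$ is the rotation of the last frame of cluster $i$ from its initial orientation. Hence $\|X_i-I\|\le4m/\Lambda$ for all $i$, and $\|X_m-I\|\le4/\Lambda$.

Let $f(V)$ be the angle between $a_0$ and $Va_k$. This function does not depend on $k$ and is smooth near $I$, with $f(I)=1$. Since $V_i-I=X_i-X_{i-1}+O(m^2/\Lambda^2)$, the linear terms telescope:
$$\sum_{i=1}^m\big(f(V_i)-1\big)=df_I(X_m-I)+O(m^3/\Lambda^2)=O(1/\Lambda). \tag{5}$$

The stack directions of cluster $i$ form a spherical polygonal line with $k$ sides of length $1/k$. The distance between its ends is $f(V_i)$, so $f(V_i)\le1$. If an interior angle $\theta_{ih}$ equals $\pi$ modulo $2\pi$, two consecutive sides fold onto each other, and $f(V_i)\le1-2/k$.

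For small $c_1$ this contradicts (5). Therefore no interior $\theta_{ih}$ can pass from one multiple of $2\pi$ to another, and the two configurations coincide. Finally, $N/2\ge n^{1/4}$ for large $\Lambda_0$, and $m(k-1)=\Omega(\Lambda^{4/3})$. ∎

### B. Output Size for Parallel-Axis Arms

**Theorem 4.** There are absolute constants $\delta_0,N_0>0$ with the following property. Let $m\ge1$, and let $N\ge N_0$ be divisible by 4. There is a parallel-axis arm with
$$n=m(2N+1)+1,\qquad 100m\le L=O(m),\qquad \Theta=O(n),$$
and a planning query with $\sigma=\frac18$ and $\delta^*\ge\delta_0$, for which every collision-free polygonal solution has at least $\frac12(N/5)^m$ segments.

Take $\epsilon=\delta_0/4$, so that $\Lambda$ is proportional to $m$ up to constants. For $n\ge\Lambda^2$, the lower bound is $n^{\Omega(\Lambda)}$.

*Proof.* The arm acts as a gear train with $m$ stages.

*The arm.* All revolute axes are vertical, with range $[-2\pi/3,2\pi/3]$. All prismatic joints are vertical, with range $[-2,2]$. A first prismatic joint sets a height $z_0$. Stage $i$ consists of the following parts, in order:

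- $N$ horizontal links of length $1/N$ at height $z_{i-1}$, each preceded by a revolute joint. The last one has heading $\psi_i$ and ends at the *hub*.
- A prismatic joint at the hub, which sets the height $z_i$. It carries a horizontal crank of length 10 and heading $\psi_i$.
- $N$ further short links of the same kind, starting from the hub at height $z_i$. The last one is prolonged by a straight bar of length 99, whose end starts the next stage.

In stage $i$ we use horizontal coordinates $(x,y)$ centered at $(100(i-1),0)$. Four marked points each carry a vertical rod of length 20, centered at the point. Each marked point is assigned a *track*:

| Marked point | Track |
|---|---|
| Hub, at height $z_{i-1}$ | $\{(x,0,x):0\le x\le1\}$ |
| Tip of the crank | $\{(x,y,\frac12+\frac y{20}):64\le x^2+y^2\le144\}$ |
| Point 39 units along the bar | $\{(40,0)\}\times[0,1]$ |
| Point 79 units along the bar | $\{(80,0)\}\times[0,1]$ |

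Put $r=10^{-3}$. The free workspace is the union of the slab $|z|<5$ and the open $r$-neighborhoods of the sets swept by rods centered on the tracks. Its complement is $\mathcal O$.

*A solution with clearance.* Given $z_{i-1}\in[0,1]$, put $s=Nz_{i-1}$. Set the $j$th revolute angle of stage $i$ to
$$\tfrac\pi2\,\big|[j-1,j]\cap[s,s+N]\big|,\qquad j=1,\dots,2N .$$
The $N$ links with $s<j\le s+N$ then run $N/4$ times around a square, and the other $N$ links point along the $x$-axis. Hence the bar stays between $(1,0)$ and $(100,0)$, and the hub is horizontally within $3/N$ of $(z_{i-1},0)$. Set $z_i=(1+\sin\psi_i)/2$.

As $z_0$ goes from 0 to 1, this defines a continuous path in $\mathbb T_{1/8}$. Every marked point stays within $3/N$ of its track, and all horizontal parts have heights in $[0,1]$. For large $N$ the clearance is at least $\delta_0=r/2$. The ends of this path are $q_{\rm s}$ and $q_{\rm g}$.

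*Constraints on every solution.* No rod fits inside the slab, and the horizontal projections of the tracks are more than $2r$ apart. By continuity, each rod stays horizontally within $r$ of its own track. The ends of each bar are therefore within $3r$ of their horizontal positions in the solution above, and its heading changes by less than $r$.

Both ends of every rod must be free. Applied to the hub and the crank, this gives
$$|x_{\rm hub}-z_{i-1}|<2r,\qquad \big|z_i-\tfrac12(1+\sin\psi_i)\big|<3r. \tag{6}$$
Measure headings in stage $i$ as real numbers, so that the preceding bar (or the base) has heading near 0. The bar of stage $i$ then has heading near $N\pi/2$.

Suppose that $N$ consecutive short links advance by at least $0.98$ in $x$. Then at most $N/75$ of them have a heading with cosine at most $-\frac12$. The joint stops prevent successive headings from jumping over any interval $[2\pi/3,4\pi/3]+2\pi l$, with $l\in\mathbb Z$. So the first and last headings differ by at most $2\pi(N/75+2)$.

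By (6), this applies to the first $N$ links when $z_{i-1}\ge0.99$, and to the last $N$ links when $z_{i-1}\le0.01$. Thus
$$z_{i-1}\ge0.99\ \Rightarrow\ \psi_i\le2\pi\big(\tfrac N{75}+3\big),\qquad z_{i-1}\le0.01\ \Rightarrow\ \psi_i\ge2\pi\big(\tfrac N4-\tfrac N{75}-3\big).$$

Call a passage of a height between $0.01$ and $0.99$, in either direction, a *sweep*. During a sweep of $z_{i-1}$, the angle $\psi_i$ makes at least $N/5$ turns. By (6), $z_i$ then makes at least $N/5$ non-overlapping sweeps.

The height $z_0$ makes at least one sweep, so $z_m$ has total variation at least $0.98(N/5)^m$. It is affine along each segment of a polygonal path and stays in $(-0.01,1.01)$. The bound on the number of segments follows. ∎

## V. Conclusion

For serial arms with bounded joint ranges, planning at a fixed relative clearance and a fixed margin from the stops takes time polynomial in the number of joints. Funnel control carries this guarantee over to fully actuated unknown dynamics. The exponent $\Lambda^{4/3}$ is optimal for the roadmaps of Definition 1, and for parallel axes the exponent $\Lambda$ is optimal for all planners with polygonal output. Two questions remain open: whether the margin $\sigma$ can be removed for spatial arms, and whether a single spatial query can be answered with exponent $O(\Lambda)$.

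## Appendix A: Proof of Lemma 1

For a parallel-axis arm, choose the signs so that all nonzero $\chi_j\omega_j$ agree. Then (2) gives (a) with $b=0$, and (b) is vacuous. We now treat the general case.

**Step 1: The tilts.** Put $w_j=1$ for free joints, $w_j=\min\{1,|I_j|\}$ for other revolute joints, and $w_j=0$ for prismatic joints. Cut the joints greedily into *cells* $Y_1,\dots,Y_h$ with weights in $[1,2)$, except that the last cell may be lighter. For $c<h$, define the *window* $W_c=Y_c\cup Y_{c+1}$ and
$$\tau_c(q)=\sum_{i,j\in W_c}w_iw_j\,|\omega_i(q)\times\omega_j(q)|\le16 .$$

Fix $q^0\in\mathbb T$, and evaluate everything in this step at $q^0$. For $c<h$, averaging over $Y_c$ shows that one of its axes $a_c$ satisfies
$$\sum_{j\in W_c}w_j|a_c\times\omega_j|\le\tau_c .$$
Let $a_h$ be any unit vector. The sine of the angle between lines obeys the triangle inequality. Averaging it over $Y_{c+1}$ gives $|a_c\times a_{c+1}|\le\tau_c+\tau_{c+1}$ for $c\le h-2$.

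Let $c(j)$ be the index of the cell containing $j$, with $c(n+1)=h$. Choose signs so that $a_c\cdot a_{c+1}\ge0$ and $\chi_j\omega_j\cdot a_{c(j)}\ge0$. Define
$$b_j=w_j\,|\chi_j\omega_j-a_{c(j)}|+|a_{c(j)}-a_{c(j+1)}| .$$
Unit vectors with nonnegative inner product satisfy $|a-a'|\le\sqrt2\,|a\times a'|$. Hence $b_j<3$, every cell has $b(Y_c)<5$, and
$$b(Y_c)\le\sqrt2\,(2\tau_c+\tau_{c+1})\qquad(c\le h-2). \tag{7}$$

**Step 2: Proof of (a).** For unit vectors $a,a'$ we have $|e^{ta}-e^{ta'}|=|\sin t|\,|a-a'|$. Let $t=q-q^0$, and note that $|\sin t_j|\le w_j$ for revolute joints.

In $\prod_{j\in P}e^{t_j\omega_j(q^0)}$, replace each factor by $e^{\chi_jt_ja_{c(j)}}$. Then merge the factors from left to right, changing the axis of the accumulated factor at each cell boundary. The total error is at most $b(P)$. The result is $e^{(\phi_P(q)-\phi_P(q^0))a}$, where $a$ does not depend on $q$.

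By (2), $u_P(q)$ equals the original product multiplied on both sides by fixed unit quaternions. Comparing $q$ with $q'$ proves (a).

**Step 3: Windows at an arbitrary configuration.** Axes depend on the revolute coordinates only modulo $\pi$. We can therefore pass from the axes at $q^0$ to those at $q$ in unit time, moving each revolute joint $l$ at speed at most $2w_l$.

For $i<j$, the quantity $|\omega_i\times\omega_j|$ depends only on joints $l$ between $i$ and $j$. It changes at rate at most $\sum_l4w_l|\omega_l\times\omega_j|$. Since $w(W_c)<4$, this gives $|\dot\tau_c|\le32\tau_c$, and so $\tau_c(q)\ge e^{-32}\tau_c(q^0)$.

All but at most four cells $Y_c$ meeting $G$ have $c\le h-2$ and $W_c\cup W_{c+1}\subset G$. Sum (7) over these cells, and keep either the even or the odd windows. We obtain disjoint windows $W\subset G$ with
$$\sum_W\tau_W\ge c_2\,(b(G)-20), \tag{8}$$
where $c_2>0$ is absolute. From now on, $\tau_W$ and $\omega_j$ are evaluated at $q$. Windows with $\tau_W=0$ are discarded.

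**Step 4: Each window provides a plane of rotations.** Consider the zonotope $\{\sum_{j\in W}t_j\omega_j:|t_j|\le w_j\}\subset\mathbb R^3$. Its $O(n^2)$ vertices, with their coefficient vectors, can be listed in polynomial time. Let $z_1$ be a longest vertex. Let $z_2$ be a vertex at the greatest distance $\varrho$ from the line $\mathbb Rz_1$, and put $a=z_1/|z_1|$.

Every unit vector $a'\perp a$ satisfies $\sum_jw_j|\omega_j\cdot a'|\le\varrho$. Hence
$$\tau_W\le8\sum_{j\in W}w_j|\omega_j\times a|\le16\varrho .$$

Let $\Pi_W$ be the plane spanned by $z_1$ and $z_2$. If $v=x_1z_1+x_2z_2$, then $|x_2|\le|v|/\varrho$. Also $|x_1|\le2|v|/\varrho$, because $|z_1|\ge|z_2|\ge\varrho$. We thus have a linear map $v\mapsto t$ on $\Pi_W$ with
$$\sum_{j\in W}t_j\omega_j=v,\qquad |t_j|\le48\,w_j|v|/\tau_W. \tag{9}$$

We use the standard product estimate for imaginary quaternions,
$$\Big|\prod_ie^{v_i}-e^{\sum_iv_i}\Big|\le\sum_{i<j}|v_i\times v_j|. \tag{10}$$
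For two factors, it follows by differentiating $e^{sv_1}e^{sv_2}$ and integrating the bound $|e^{sv_1}v_2e^{-sv_1}-v_2|\le2s|v_1\times v_2|$. Induction gives the general case. By (9) and (10),
$$\Big|\prod_{j\in W}e^{t_j\omega_j}-e^v\Big|\le48^2\,|v|^2/\tau_W. \tag{11}$$

**Step 5: Combining windows with nearly equal planes.** Let $\kappa\le1/288$ be a positive absolute constant, fixed in Step 7. The constants in $O(\cdot)$ in Steps 5 and 6 do not depend on it.

Sort the normals of the planes $\Pi_W$ by a $\kappa$-net of the sphere, and keep the class with the largest total $\tau_W$. This retains a fraction $\Omega(\kappa^2)$ of the sum in (8). It also gives a plane $\Pi$ and rotations $Q_W$ with $Q_W\Pi=\Pi_W$ and $\|Q_W-I\|\le\kappa$.

Group the retained windows, in order, into *bundles* whose sums $\bar\tau=\sum\tau_W$ lie in $[\frac1{\kappa\sigma},\frac1{\kappa\sigma}+16]$. To drive a bundle with $v\in\Pi$, where $|v|\le3$, apply (9) in each of its windows to $v_W=(\tau_W/\bar\tau)Q_Wv$. Then
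$$|t_j|\le48\kappa\sigma w_j|v|\le\sigma w_j/2. \tag{12}$$
By (10) and (11), the product of the factors $e^{t_j\omega_j}$ over the bundle is
$$e^{\bar v}+O(\kappa|v|^2),\qquad\text{where }\bar v=\sum_Wv_W\text{ and }|\bar v-v|\le\kappa|v|. \tag{13}$$

Every initial part of this product equals $1+\lambda(v)+O(|v|^2)$, with $\lambda$ linear and of norm $O(1)$. Indeed, (10) and (11) apply to the complete windows in it. The one incomplete window has $\sum|t_j|\le|v|$ by (12).

**Step 6: The third direction.** Let $\mathbf x,\mathbf y$ be an orthonormal basis of $\Pi$, and put $\mathbf z=\mathbf x\times\mathbf y$. Drive three consecutive bundles with
$$\alpha\mathbf x,\qquad\pm\alpha\mathbf y,\qquad-\alpha(\mathbf x\pm\mathbf y),\qquad|\alpha|\le1 .$$
To second order, $\prod_ie^{v_i}$ equals $1+\sum v_i+\frac12(\sum v_i)^2+\sum_{i<j}v_i\times v_j$. By (13), the product over this triple is therefore
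$$1+\alpha\mathbf d\pm\alpha^2\mathbf z+O(\kappa\alpha^2+|\alpha|^3), \tag{14}$$
where $\mathbf d$ does not depend on $\alpha$ and $|\mathbf d|=O(\kappa)$.

A *unit* consists of 22 consecutive bundles: seven triples and one further bundle. Let $J$ be the smallest interval of joints containing it. For each sign, differentiate the pose of frame $\max J$ with respect to the seven amplitudes, at zero. This gives a linear map $\mathbb R^7\to\mathbb R^6$. Choose a vector $c^\pm$ of norm one in its kernel.

For $\zeta=v+h\mathbf z$, with $v\in\Pi$ and $|\zeta|\le1$, put $\alpha_\pm=\sqrt{\max\{\pm h,0\}}$. Drive triple $i$ with the sum of the two patterns, using amplitudes $c_i^+\alpha_+$ and $c_i^-\alpha_-$. Drive the last bundle with $v$. The joint displacements are linear in the four parameters $(v,\alpha_+,\alpha_-)$.

At most one of $\alpha_\pm$ is nonzero, and the linear terms in (14) cancel. So the product over the unit is
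$$e^\zeta+O(\kappa|\zeta|+|\zeta|^{3/2}). \tag{15}$$

Let $E_j$ be the partial product up to joint $j\in J$. The vector $y_j=o_j(q)-o_{j-1}(q)$ has norm at most $\ell_j$, and it is fixed in frame $j$ while only revolute joints move. The displacement of $o_j$ is therefore
$$\sum_{i\in J,\ i\le j}\big(E_iy_iE_i^{-1}-y_i\big). \tag{16}$$
By Step 5, each $E_i-1$ is a bounded linear function of the four parameters, plus $O(|\zeta|)$. Hence $\Delta_j=O(\ell(J)\sqrt{|\zeta|})$ for all $j\in J$. At $j=\max J$, the terms of (16) that are linear in $\alpha_\pm$ cancel by the choice of $c^\pm$. That origin thus moves by only $O(\ell(J)|\zeta|)$.

**Step 7: Sharing the rotation among many units.** Put $k'=k_0k$, where $k_0$ is an absolute integer. Drive $k'$ successive units, each with $\zeta/k'$. By (15), their product $E(\zeta)$ satisfies
$$|E(\zeta)-e^\zeta|=O\big(\kappa+k_0^{-1/2}\big)|\zeta|\le|\zeta|/8, \tag{17}$$
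once $\kappa$ is small enough and $k_0$ large enough. Fix these two constants.

Next choose $C_0$ so large that (8) and $b(G)\ge C_0k/\sigma$ provide $14k'$ units. Keep the $7k'$ units with the smallest $\ell(J)$. Their intervals are disjoint, so each has $\ell(J)\le\ell(G)/k$.

Split these units, in order, into seven groups of $k'$. Drive the groups with $\zeta_1,\dots,\zeta_7$ in the closed unit ball $\mathbb B\subset\mathbb R^3$. Their products $E^{(i)}(\zeta_i)$ are continuous and satisfy (17).

Let $x\in[-1,1]^{28}$ collect the parameters $(v,\alpha_+,\alpha_-)$ of the seven vectors $\zeta_i$. Each unit receives $(v/k',\alpha_\pm/\sqrt{k'})$, so the joint displacement is a linear function $Ax$. On the whole cube, every bundle input has norm at most 3. The required bounds on $Ax$ follow from (12). All choices above take polynomial time.

Suppose that all $|\zeta_i|\le\beta$. The product of any initial sequence of complete units is then within $O(\beta)$ of 1. Apply (16) along $G$. By Step 6, complete units and the joints between them contribute $O(\beta)$ per unit of length. At most one unit is incomplete at a given frame, and it adds $O((\ell(G)/k)\sqrt{\beta/k})$. The same bounds cover the orientation term of $\Delta_j$. This proves (3) for such parameters.

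**Step 8: Following the loop exactly.** Browder's theorem [22], [23] states the following. If $X\subset\mathbb R^N$ is nonempty, compact and convex, and $\Phi:[0,1]\times X\to X$ is continuous, then $\{(s,\zeta):\Phi(s,\zeta)=\zeta\}$ has a connected component that projects onto $[0,1]$.

On the hemisphere centered at 1, the logarithm is $\frac\pi2$-Lipschitz for the geodesic distance. Hence (17) gives $|\log E^{(i)}(\zeta)-\zeta|\le|\zeta|/2$ on $\mathbb B$.

Put $\xi=\log\gamma$. This function is continuous, with $|\xi|<\pi$ and $|\xi|\le\pi\beta/2$. On $X=\mathbb B^7$ define
$$\Phi_i(s,\zeta)=\zeta_i-\log E^{(i)}(\zeta_i)+\xi(s)/7 .$$
Since $\frac12+\frac\pi7<1$, the map $\Phi$ takes values in $X$.

At a fixed point, $E^{(i)}(\zeta_i)=e^{\xi(s)/7}$ for all $i$, so the total product is $\gamma(s)$. Moreover $|\zeta_i|\le2|\xi(s)|/7\le\beta$, and in particular $\zeta=0$ at $s=0$ and $s=1$. The image of Browder's component under the continuous map $(s,\zeta)\mapsto(s,x)$ is the required set $\mathcal C$. ∎

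## Appendix B: Proof of Lemma 4

**Step 1: Close signatures give close shapes.** Let $d(q,q')\le3\mu$, and choose representatives that attain each $d_P$. At the last frame of any piece, $|U_j-U_j'|\le3K\mu=3\eta$, so $\|R_j-R_j'\|\le6\eta$. The origin of that frame is a sum of rotated vectors $p_P$. It therefore moves by at most $3\eta+6\eta\sum_P|p_P|\le9\eta$.

Every other frame lies in a piece of length at most $\eta$. It follows that $D(q,q')\le15\eta$.

We change $q$ into $q'$ one piece at a time. All intermediate configurations belong to $\mathbb T_\sigma$ and are within $15\eta$ of $q$. It therefore suffices to treat configurations that differ on a single piece $P$.

Choose representatives that attain $d_P$ and agree outside $P$. We can also arrange $\|q-q'\|_1=O(n+\Theta)$, because only one free coordinate needs to leave $[0,\pi]$. Put $q^s=(1-s)q+sq'$. If $P$ is a single joint, then $\|q-q'\|_1\le3\mu$, and this straight path suffices.

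**Step 2: The straight path moves nearby links little.** Otherwise (4) holds. Put
$$Z=Z(P),\qquad\beta=\min\{1,\mu+b(P)\},\qquad\gamma(s)=U_{\max P}(q^s)\,U_{\max P}(q)^{-1}.$$
Then $\ell(Z)\beta\le2\eta$. Since $\phi_P$ is linear, Lemma 1(a) gives $|\gamma(s)-1|\le3\beta$. Closeness of the signatures gives $|\gamma(1)-1|\le3\mu$.

Frames before $P$ do not move. Frames in $P$ have $\Delta_j\le4\ell(P)$, and later frames are rotated by $\gamma(s)$. Hence
$$\Delta_j(q,q^s)=O\big(\ell(P)+\ell(Z)\beta\big)=O(\eta)\qquad(j\le\max Z). \tag{18}$$
If $Z$ ends at $n$, the straight path suffices.

**Step 3: The next segment cancels the rotation.** Otherwise $Z$ ends with a segment $G$ that is disjoint from $P$ and is not the last segment. Thus $b(G)\ge Bk$ for $k=k(G)$, and $k^3\ge\ell(G)/\eta$.

The curve $\gamma(s)e^{-s\log\gamma(1)}$ is a smooth loop at 1, within $3\mu$ of $\gamma$. Since $S^3$ has dimension three, a small perturbation with fixed ends makes it avoid $-1$. We obtain a loop $\tilde\gamma$ with $|\tilde\gamma-\gamma|\le4\mu$ and $|\tilde\gamma-1|\le7\beta$.

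Apply Lemma 1(b) at $q$ to $\tilde\gamma^{-1}$, and put $y(s,x)=q^s+Ax$. This affine map sends the whole box $[0,1]\times[-1,1]^{28}$ into $\mathbb T_{\sigma/2}$.

Moving $P$ applies one rigid motion to all later frames. For $(s,x)\in\mathcal C$ and $j\in G$, inequality (3) therefore gives
$$\Delta_j(q^s,y)=\Delta_j(q,q+Ax)=O\Big(\ell(G)\beta+\sqrt{\ell(G)\beta}\,\sqrt{\ell(G)/k^3}\Big)=O(\eta).$$
For $j\ge\max G$, the quaternion $U_j(y)=\gamma(s)\tilde\gamma(s)^{-1}U_j(q)$ is within $4\mu$ of $U_j(q)$. Together with (18), this yields $D(q,y)\le C_2\eta$ on $\mathcal C$, for an absolute constant $C_2$.

**Step 4: Finding the path.** The map $y$ is $O(n+\Theta)$-Lipschitz into $D$. Cut its 29-dimensional box into polynomially many closed cells whose images have $D$-diameter at most $\eta$. Keep the cells whose centers satisfy $D(q,y)\le(C_2+1)\eta$.

Every cell that meets $\mathcal C$ is kept. Since $\mathcal C$ is connected, a graph search finds a chain of intersecting kept cells from $(0,0)$ to $(1,0)$. A polygonal line through this chain maps to a path from $q$ to $q'$ in $\mathbb T_{\sigma/2}$ that stays within $(C_2+2)\eta$ of $q$. Concatenating these paths over the $K\le n$ pieces proves the lemma. ∎
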